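# Geodesic Compression Without Smoothness Assumptions: A Square-Root Law for Subgoal Options

Claude

*Autonomous unpublished manuscript*

**Abstract**—Merging states that are a few steps apart is a cheap, reward-free way to compress a reinforcement learning (RL) problem. It preserves the multi-step model only if nearby states have similar futures, a property that existing theory either assumes or enforces separately for each reward. We prove that it can always be arranged. In every finite communicating Markov decision process, every task has a near-optimal stationary policy whose successor distribution is Lipschitz in the symmetrized geodesic metric, with constant $\tilde O(H^{-1/2})$ for horizon $H$. Consequently, there are nearly fastest subgoal options whose returns, for all rewards at once, differ by $\tilde O(\epsilon\sqrt K)$ between states that are $\epsilon$ apart and $K$ from the subgoal. This bound is tight up to a logarithmic factor. We also determine the best Lipschitz constant of each individual reversible environment. Up to logarithms it is $\sqrt\Delta$, where $\Delta$ is the smallest scale at which the environment compresses to a tree.

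**Index Terms**—Semi-Markov decision process, geodesic metric, option, successor representation, state-temporal compression, tree-length

## 1 Introduction

Large state spaces and long horizons are two main obstacles in RL. State-temporal compression addresses both by grouping states into cells and replacing primitive actions with options. The natural criterion for grouping two states is that every option has nearly the same outcome from both. This criterion is expensive to evaluate, and it changes whenever the reward changes.

Guo *et al.* [1] proposed to use the geodesic metric instead, that is, the least expected travel time. This metric is independent of the reward and can be learned from trajectories. Their analysis leaves open whether it actually controls the outcomes of options. One of their bounds assumes that trajectories toward a subgoal depend smoothly on the starting state. The other adds the difference of option rewards to the metric, which restores the dependence on the reward.

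The difficulty is real. On a ring, the fastest routes from two neighboring states opposite the subgoal can be disjoint, so their returns can differ by the length of the whole trip. We therefore ask whether slightly slower options can be smooth. They must remain stationary, they must work for every reward, and they must be smooth at every pair of states.

We answer this question as follows.

- We show that every task has a near-optimal stationary policy with a smooth successor distribution (Theorem 1). No reversibility, determinism, or mixing condition is required.
- We obtain subgoal options for which the geodesic metric bounds the multi-step metric for all rewards (Theorem 2), and deduce a compression bound (Corollary 2). The dependence on separation, trip length, and slowdown is tight (Proposition 1).
- We determine, up to logarithms, the best achievable smoothness in every reversible environment (Theorems 3 and 4). The lower bound covers all stationary options, however slow.

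The main idea is to pay the agent for transitions that change its own forecast of the future. Entropy limits the total payment, so the agent remains nearly optimal. If two nearby states had very different forecasts, the agent could exceed that limit by shuttling between them.

Section 2 gives the background. Section 3 proves the smoothing theorem, and Section 4 applies it to compression. Section 5 treats individual environments, and Section 6 discusses what remains open.

## 2 Background and Related Work

We consider a finite Markov decision process (MDP) $\langle S,A,p,r,\gamma\rangle$ with $n=|S|\ge2$, rewards in $[0,1]$, and $\gamma\in[1/2,1]$. Let $H=1/(1-\gamma)$, which is infinite when $\gamma=1$. We assume that the MDP is communicating, so every state can serve as a subgoal from every other state. The letter $C$ and the notation $O(\cdot)$ denote absolute constants.

### 2.1 Temporal Compression

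Adding options to an MDP gives a semi-MDP (SMDP) [2]. A *subgoal option* for $g\in S$ is a stationary randomized policy $\omega$ that reaches $g$ with probability 1 and stops there. Let $\tau_g$ be the first time $t\ge0$ at which $s_t=g$. The *occupancy* and *duration* of the option from $x$ are

$$q_x(u)=\mathbb E_x\sum_{t<\tau_g}\gamma^t\,\mathbf 1[s_t=u],\qquad T(x)=\|q_x\|_1 .$$

With $r^\omega(u)=\sum_a\omega(a\mid u)r(u,a)$, its multi-step reward and transition model are

$$R(x,g)=\langle q_x,r^\omega\rangle,\qquad P(g\mid x,g)=1-T(x)/H. \tag{1}$$

The supremum of $|R(x,g)-R(y,g)|$ over rewards lies between $\frac12\|q_x-q_y\|_1$ and $\|q_x-q_y\|_1$. Smoothness for all rewards is thus equivalent to smoothness of the occupancy.

### 2.2 State Compression

Bisimulation metrics compare states through their rewards and transitions [3], and they extend to options [4]. When all subgoal options are available, the *multi-step metric* of [1] is

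$$d_{\rm M}(x,y)=\max_g\big\{c_R|R(x,g)-R(y,g)|+c_P|P(g\mid x,g)-P(g\mid y,g)|\big\},$$

where $c_R,c_P>0$ are weights. The *geodesic metric* and its symmetrization are

$$d(x,y)=\min_\pi\mathbb E_x^\pi\sum_{t<\tau_y}\gamma^t,\qquad \rho(x,y)=d(x,y)+d(y,x).$$

Both satisfy the triangle inequality. The use of $\rho$ in irreversible environments was suggested in [1] as future work.

### 2.3 State-Temporal Compression

SMDP homomorphisms [5], value-preserving abstractions [6], and temporally abstract bisimulations [7] give guarantees once aggregated states are known to behave alike. The adjacency constraint [8] is geometric, but its error bound in stochastic MDPs depends on a transition mismatch rate. Dubail *et al.* [9] derive low-rank structure in a shifted form of the successor representation [10] from local mixing properties of a given policy. We instead show that a suitable policy always exists.

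Stable routes have also been studied in graph algorithms. Random tree embeddings [11] give routes that change little with their endpoints. Kumabe and Yoshida [12] compute nearly shortest paths that are polylogarithmically Lipschitz in the edge weights. These methods sample a whole route in advance. Our lower bounds show that stationary options, which cannot remember such a sample, obey a different law.

### 2.4 Sources of the Techniques

The entropy estimate in Lemma 1 adapts a method from the theory of random walks [13], [14]. There it controls a given walk on average over its own steps. Entropy of occupancies is also an exploration objective [15], and our bonus resembles the notion of suspense in [16]. The fixed-point argument is the usual one for stochastic games [17]. To our knowledge, combining them to obtain a bound at every pair of states is new.

Section 5 uses layering partitions [18], [19] and heavy paths [20]. Its closest precedent in spirit is Mineyev's characterization of hyperbolic groups by averaged routes whose triangles have bounded $\ell_1$ norm [21].

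## 3 A Smoothing Framework for Stationary Policies

We treat discounted tasks and goal-reaching tasks together.

**Definition 1.** *A task consists of a cost $\kappa:S\times A\to[1,2]$ and at most one goal $g$. A goal is required if $\gamma=1$. Let $\tau=\tau_g$, or $\tau=\infty$ if there is no goal. Set*

$$J^\pi(x)=\mathbb E_x^\pi\sum_{t<\tau}\gamma^t\kappa(s_t,a_t),\qquad T^\pi(x)=\mathbb E_x^\pi\sum_{t<\tau}\gamma^t,\qquad J^*=\min_\pi J^\pi .$$

Fix a finite *window* $\ell\in[2,H]$, and put $\beta=1-1/\ell$ and $\Lambda=\ln(en\ell)$. The successor distribution of a stationary policy, and its coordinatewise square root, are

$$\psi_x(u)=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb P_x(s_{\min(t,\tau)}=u),\qquad z_x=\sqrt{\psi_x}.$$

**Theorem 1.** *For every task, every window $\ell$, and every $\alpha\in(0,1/2]$, there is a stationary policy $\pi$ with $T^\pi$ finite such that, for all $x,y\in S$,*

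$$J^\pi(x)\le J^*(x)+\alpha T^\pi(x),\qquad \|z_x-z_y\|_2\le 7\rho(x,y)\sqrt{\frac{\Lambda}{\alpha\ell}} . \tag{2}$$

To prove it, we give each stationary policy $\pi$ a bonus computed from its own successor distributions:

$$b^\pi(s,a)=\lambda\sum_{s'}p(s'\mid s,a)\,\|z_{s'}-z_s\|_2^2,\qquad \lambda=\frac{\alpha\ell}{3\Lambda}.$$

No policy can collect much of its own bonus.

**Lemma 1.** *Every stationary policy $\pi$ satisfies*

$$\mathbb E_x^\pi\sum_{t<\tau}\gamma^tb^\pi(s_t,a_t)\le\alpha T^\pi(x). \tag{3}$$

*If $\gamma=1$, then every stopping time $\sigma\le\tau$ also satisfies*

$$\mathbb E_x^\pi\sum_{t<\sigma}b^\pi(s_t,a_t)\le\alpha(\ell+\mathbb E^\pi_x\sigma). \tag{4}$$

*Proof.* Let $h(s)\le\ln n$ be the entropy of $\psi_s$. For $s\ne g$, the distribution $\psi_s$ is a mixture of the point mass at $s$, with weight $1-\beta$, and the distributions $\psi_{s'}$ of the next state.

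The entropy of a mixture equals the mean entropy of its components plus their mean KL divergence from the mixture. We drop the nonnegative contribution of the point mass and use $\mathrm{KL}(\mu\|\nu)\ge\|\sqrt\mu-\sqrt\nu\|_2^2$. This gives

$$h(s)\ge\beta\,\mathbb E\big[h(s')+\|z_{s'}-z_s\|_2^2\big].$$

Since $1/\beta\le1+2/\ell$,

$$\mathbb E\|z_{s'}-z_s\|_2^2\le h(s)-\gamma\,\mathbb Eh(s')+2\Lambda/\ell .$$

By telescoping, the expected discounted bonus before $\sigma$ is at most

$$\lambda h(x)+\frac{2\alpha}3\,\mathbb E\sum_{t<\sigma}\gamma^t .$$

This proves (4), because $\lambda h(x)\le\alpha\ell$.

For (3), let $x\ne g$ and let $m$ be the mass of $\psi_x$ away from the goal. Since $\beta\le\gamma$, we have $1/\ell\le m\le T^\pi(x)/\ell$. Hence

$$h(x)\le m\ln\frac nm+(1-m)\ln\frac1{1-m}\le m\Lambda,$$

and so $\lambda h(x)\le\alpha T^\pi(x)/3$. □

Next we find a policy that is optimal when paid its own bonus.

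**Lemma 2.** *There are a stationary policy $\pi$ with $T^\pi$ finite and a function $W\ge0$ vanishing at the goal such that, for all $s\ne g$ and all $a$,*

$$W(s)\le\kappa(s,a)-b^\pi(s,a)+\gamma\sum_{s'}p(s'\mid s,a)W(s'), \tag{5}$$

*with equality when $\pi(a\mid s)>0$. Moreover, $J^\pi-\alpha T^\pi\le W\le J^*$.*

*Proof.* First let $\gamma<1$. Map each stationary $\pi$ to the set of stationary policies supported on optimal actions for the cost $\kappa-b^\pi$. This set is nonempty and convex. The bonus is continuous in $\pi$, and optimal action values are continuous in the cost, so the map has a closed graph. Kakutani's theorem gives a fixed point $\pi$.

Let $W$ be the corresponding optimal cost-to-go. Then (5) is the Bellman equation, and $W\le J^*$ because $b^\pi\ge0$. By (3),

$$W\ge J^\pi-\alpha T^\pi\ge T^\pi/2 .$$

For $\gamma=1$, take such pairs $(\pi_i,W_i)$ for discounts $\gamma_i\uparrow1$, keeping $\ell$ fixed. The $W_i$ lie between 0 and the undiscounted $J^*$, so a subsequence of the pairs converges to some $(\pi,W)$. Inequality (5), and equality on the support of $\pi$, pass to the limit.

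The discounted durations of the $\pi_i$ are at most $2J^*$. Passing to the limit in each finite partial sum gives $T^\pi\le2J^*$. We may therefore sum the equalities in (5) along $\pi$ and apply (3) as before. □

*Proof of Theorem 1.* Take any $\pi$ and $W$ as in Lemma 2. Only the second inequality in (2) remains. Write $\rho=\rho(x,y)$. If $\rho>H/2$, the right side exceeds $\sqrt2$ and there is nothing to prove.

Otherwise, run from $x$ a policy attaining $d(x,y)$, and stop at $\sigma=\min(\tau_y,\tau)$. The vectors $z$ still refer to $\pi$. Summing (5) along this run gives

$$\lambda\,\mathbb E\sum_{t<\sigma}\gamma^t\|z_{s_{t+1}}-z_{s_t}\|_2^2\le2d(x,y)+W(y)-W(x). \tag{6}$$

The same inequality with $x$ and $y$ exchanged shows that $W(y)-W(x)\le2d(y,x)$. The right side of (6) is therefore at most $2\rho$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{t<\sigma}\gamma^t\|z_{s_{t+1}}-z_{s_t}\|_2\le\sqrt{2\rho\,d(x,y)/\lambda}.$$

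Let $m_x=\min\{\|z_x-z_y\|_2,\|z_x-z_g\|_2\}$, omitting the second entry if there is no goal. On each trajectory the last sum is at least $\gamma^\sigma m_x$. Also $\mathbb E\gamma^\sigma\ge1-d(x,y)/H\ge1/2$. Thus

$$m_x\le2\sqrt{2\rho\,d(x,y)/\lambda}.$$

Define $m_y$ symmetrically. By the triangle inequality and $\sqrt{d(x,y)}+\sqrt{d(y,x)}\le\sqrt{2\rho}$,

$$\|z_x-z_y\|_2\le m_x+m_y\le\frac{4\rho}{\sqrt\lambda}\le7\rho\sqrt{\frac\Lambda{\alpha\ell}}.\qquad\square$$

The first consequence concerns the raw MDP, without options.

**Corollary 1.** *Let $\gamma<1$, $\alpha\in(0,1/2]$, and $\Lambda=\ln(enH)$. For every reward $r$ there is a stationary policy $\pi$ with $V_r^\pi\ge V_r^*-\alpha H$ at all states such that, for every reward $r'$ and all $x,y$,*

$$|V_{r'}^\pi(x)-V_{r'}^\pi(y)|\le7\rho(x,y)\sqrt{H\Lambda/\alpha}.$$

*Proof.* Apply Theorem 1 with no goal, $\kappa=2-r$, and $\ell=H$. Then use $\|\psi_x-\psi_y\|_1\le2\|z_x-z_y\|_2$. □

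Thus any partition into cells of diameter well below $\sqrt{\alpha H/\Lambda}$ serves all tasks. Each task has a near-optimal policy whose normalized successor matrix has nearly identical rows within each cell.

## 4 The Geodesic Metric for State-Temporal Compression

### 4.1 Smooth Subgoal Options

Let $D=\max_{x,y}d(x,y)$. In this section, $\Lambda=\ln(enH)$ if $\gamma<1$, and $\Lambda=\ln(enD)$ if $\gamma=1$.

**Theorem 2.** *For every $g\in S$ and $\alpha\in(0,1/2]$, there is a subgoal option $\omega_g$, independent of the reward, such that for all $x,y$,*

$$T(x)\le(1+\alpha)\,d(x,g),$$

$$\|q_x-q_y\|_1\le C\rho(x,y)\sqrt{\frac{\Lambda\max\{d(x,g),d(y,g)\}}{\alpha}} . \tag{7}$$

*With these options, every reward satisfies*

$$d_{\rm M}(x,y)\le C\,(c_R+c_P/H)\sqrt{D\Lambda/\alpha}\;\rho(x,y). \tag{8}$$

*Proof.* Apply Theorem 1 with goal $g$, cost $\kappa\equiv1$, and $\alpha/4$ in place of $\alpha$. Then $T(x)\le(1+\alpha/2)d(x,g)$.

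If $\gamma<1$, take $\ell=H$. Away from $g$ we have $q_x=\ell\psi_x$, so the Cauchy–Schwarz inequality gives

$$\|q_x-q_y\|_1\le\sqrt\ell\,\|z_x-z_y\|_2\big(\sqrt{T(x)}+\sqrt{T(y)}\big). \tag{9}$$

This proves (7). To ensure termination, mix in a sufficiently small amount of the uniform policy. By continuity, the stated bounds hold after enlarging $C$.

If $\gamma=1$, take $\ell=4D^2$. Away from $g$, the vector $q_x-\ell\psi_x$ is nonnegative and has mass

$$\mathbb E\sum_{t<\tau}(1-\beta^t)\le\frac1\ell\,\mathbb E\sum_{t<\tau}(\tau-t)\le\frac{(\max T)^2}{\ell}\le1 .$$

Hence (9) holds with an additional term 2, which is at most $\rho(x,y)$ when $x\ne y$.

Finally, (8) follows from (1) and (7). □

Theorem 3 of [1] bounds the reward part of $d_{\rm M}$ by $c_RH\delta(d(x,y))$, where $\delta$ is an assumed modulus of smoothness. Since $D\le H$, inequality (8) replaces this unknown quantity by $O(\rho\sqrt{\Lambda/(\alpha H)})$.

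### 4.2 Compression Error

Let $\gamma<1$, and partition $S$ into cells of $\rho$-diameter at most $\epsilon$. Give each cell a nonempty set of subgoals $g$ such that $d(s,g)\ge K\ge1$ for every $s$ in the cell. The options of Theorem 2 then define an SMDP. As in [1], form the abstract SMDP by averaging $R$ and $P$ over each cell with arbitrary probability weights.

**Corollary 2.** *For every reward and every choice of weights, an optimal abstract policy loses at most*

$$C\epsilon H\sqrt{\frac{\Lambda}{\alpha K}}$$

*at every state of the uncompressed SMDP.*

*Proof.* We may assume $\epsilon\le K$, since otherwise the bound exceeds $H$. If $s,s'$ share a cell and $g$ is available there, (7) gives

$$\|q_s-q_{s'}\|_1\le\xi\,T(s),\qquad \xi=O\big(\epsilon\sqrt{\Lambda/(\alpha K)}\big),$$

where $q$ and $T$ refer to $\omega_g$.

Let $\bar V:S\to[0,H]$ be the lifted optimal abstract value. By (1),

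$$R(s,g)+P(g\mid s,g)\bar V(g)=\bar V(g)+\langle q_s,\;r^{\omega_g}-\bar V(g)/H\rangle .$$

This quantity differs from its cell average by at most $\xi T(s)$. Since $P(g\mid s,g)=1-T(s)/H$, the function $\bar V+\xi H$ is a supersolution of the SMDP optimality equation. Likewise, $\bar V-\xi H$ is a subsolution of the evaluation equation of the lifted policy. Both Bellman operators are monotone contractions, so the loss is at most $2\xi H$. □

Cells may therefore grow almost as fast as the square root of the distance to the subgoals.

### 4.3 Tightness

**Proposition 1.** *Let $\gamma=1$, and consider a ring of $2D$ states with deterministic moves to the left and right. Suppose a subgoal option satisfies $T\le(1+\alpha)d(\cdot,g)$, where $1/D\le\alpha\le1$. For every integer $1\le k\le D$, some pair with $d(x,y)\le k$ satisfies*

$$\|q_x-q_y\|_1\ge\tfrac1{36}\min\big\{D,\;k\sqrt{D/\alpha}\big\}.$$

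*Proof.* Let $M$ be the largest such difference. Taking $y=g$ shows that $M\ge k$. Cut the ring at $g$ to obtain the path $0,\dots,2D$, and let $f(x)$ be the probability of ending at $2D$. The function $f$ is nondecreasing.

The expected displacement $2Df(x)-x$ is the inner product of $q_x$ with the one-step drift. Hence $|f(x)-f(y)|\le(M+k)/(2D)\le M/D$ whenever $|x-y|\le k$. We may assume $M\le D/16$. The states with $f\in[1/4,3/4]$ then form an interval with $m\ge kD/(4M)$ edges.

Start at a state $x$ of this interval. For an edge $(u,u+1)$ of the interval, let $a_u=f(u+1)-f(u)$, and let $N_u$ be its expected number of rightward crossings. The function $F(y)=(f(y)-f(u))\mathbf 1[y>u]$ has zero drift except at $u$. Optional stopping gives

$$a_uN_u=f(x)(1-f(u))-F(x)\ge1/16 .$$

Since $\sum_ua_u\le1/2$, we obtain $\sum_uN_u\ge m^2/8$. Each repeated rightward crossing of an edge wastes two steps, so $\alpha D\ge m^2/4-2m$. Thus $m\le9\sqrt{\alpha D}$, and $M\ge kD/(4m)$ gives the claim. □

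So (7) is tight up to the factor $\sqrt\Lambda$. Taking $\alpha=1/D$ shows that exactly fastest options have difference $\Omega(D)$ at some adjacent pair. Some slowdown is therefore necessary.

## 5 The Optimal Smoothness of an Environment

On a tree, the fastest routes from neighboring states merge immediately. On a ring, the square root is unavoidable. We now identify the quantity that decides between these behaviors. Throughout this section, $\gamma=1$.

Call two distinct states *adjacent* if some action moves one to the other with positive probability. Let $\operatorname{hop}$ be the distance in the resulting undirected graph. The environment is *$c$-reversible* if $d(x,y)\le c$ for every ordered adjacent pair. In that case $\operatorname{hop}\le d\le c\operatorname{hop}$. For example, a grid world whose moves succeed with probability $4/5$ and otherwise slip by at most one cell has $c\le5/3$.

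**Definition 2.** *The sensitivity of a subgoal option is $L=\max\|q_x-q_y\|_1$, taken over adjacent pairs. The tree scale $\Delta$ of the environment is the least integer $\Delta\ge1$ for which $S$ can be partitioned into cells of hop-diameter at most $\Delta$ whose quotient graph is a tree.*

Diameters are measured in the whole graph. The tree scale agrees with the tree-length [19] up to constant factors, although we do not use this fact. Note that $L\ge1$, because $q_g=0$.

**Theorem 3.** *In every environment, every subgoal option satisfies*

$$L\ge\frac{\sqrt\Delta}{C\ln n}.$$

**Theorem 4.** *In every $c$-reversible environment, for every $g$ and $\alpha\in(0,1/2]$, there is a subgoal option with $T\le(1+\alpha)d(\cdot,g)$ and*

$$L\le(c/\alpha)^{C}\big(\sqrt\Delta+\ln n\big)\ln n .$$

Neither bound involves the distance to the subgoal.

### 5.1 Smooth Options Force a Tree

Fix an option with sensitivity $L$. Write $x\to y$ if the option started at $x$ visits $y$ with probability at least $1/n$. The next lemma says that the future of such a state $y$ is almost contained in the future of $x$.

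**Lemma 3.**

*(a) If $x\to y$ and $\theta\in(0,1)$, then*

$$(1-\theta)\|(q_y-q_x)_+\|_1\le\theta\,(T(x)-T(y))+\frac{L^2\ln n}{2\theta},$$

$$\operatorname{hop}(x,y)\le2(T(x)-T(y))+2L^2\ln n .$$

*(b) The states $y$ with $x\not\to y$ have total $q_x$-mass at most $3L^2$.*

*(c) If $T(x)\ge m\ge0$, then the set $\{T<m\}$ has $q_x$-mass between $m-3L^2$ and $m$.*

*Proof.* For $f:S\to[\theta,1]$, let $F(s)=\langle q_s,f\rangle$. Before termination, each increment of $F(s_t)$ lies in $[-L,L]$ and has conditional mean at most $-\theta$. By Hoeffding's lemma, $\exp(2\theta F(s_t)/L^2)$ is a supermartingale. Hence $x\to y$ implies

$$F(y)-F(x)\le\frac{L^2\ln n}{2\theta}.$$

Taking $f=\theta+(1-\theta)\mathbf 1[q_y>q_x]$ gives the first part of (a).

In the same way, $\exp((T(s_t)+t/2)/L^2)$ is a supermartingale up to termination. This gives the second part of (a). It also shows that, from $x\ne g$, the expected number of times $t\ge1$ with $T(s_t)\ge T(x)$ is at most

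$$\sum_{t\ge1}e^{-t/(2L^2)}\le2L^2. \tag{10}$$

In particular $q_y(y)\le3L^2$. Since $q_x(y)=\mathbb P_x(\text{visit }y)\,q_y(y)$, part (b) follows.

For (c), assume $m>0$. The first visited state $y$ with $T(y)<m$ has $T(y)\ge m-L$. By (10), all but $2L^2$ of the mass of $q_y$ lies in $\{T<m\}$. The strong Markov property completes the proof. □

*Proof of Theorem 3.* Let $w=10^4L^2\ln n$. *Band $j$* is the set $\{jw\le T<(j+1)w\}$. Define the pseudometrics

$$\nu_j(x,y)=\sum_{u:\,T(u)<jw}|q_x(u)-q_y(u)| .$$

If $x$ lies in band $j\ge1$, a *child* of $x$ is a state $x'$ in band $j-1$ with $x\to x'$. By Lemma 3(b) and (c), the children of $x$ have $q_x$-mass at least $w-6L^2$. Parts (a) and (c), with $\theta=1/200$, show that each child satisfies

$$\operatorname{hop}(x,x')\le5w,\qquad \nu_{j-1}(x,x')\le2\|(q_{x'}-q_x)_+\|_1+3L^2\le w/16 . \tag{11}$$

*Contraction.* Suppose $x,y$ lie in band $j\ge1$ and $\nu_j(x,y)\le w/2$. They have a common child, since otherwise Lemma 3(b) would give $\nu_j(x,y)\ge w-9L^2$. Applying (11) four times, we find that any children $x'$ of $x$ and $y'$ of $y$ satisfy

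$$\nu_{j-1}(x',y')\le w/4 .$$

*Halving.* For each state $x$, fix a sequence of successive children starting from $x$. Let $x^j$ be its member in band $j$. We claim that if $x$ and $y$ are joined inside $\{T\ge jw\}$ by a path of length at most $2^i$, then

$$\nu_{j'}(x^{j'},y^{j'})\le w/4\qquad\text{for all }0\le j'\le j-i. \tag{12}$$

For $i=0$, the states lie in the same band or in consecutive bands. In the lower of these bands, the left side of (12) is at most $L+w/16\le w/4$. Contraction preserves this bound in all lower bands.

For $1\le i\le j$, split the path in half. The induction hypothesis and the triangle inequality give the bound $w/2$ in band $j-i+1$. Contraction then gives (12).

*The tree.* Take as cells the nonempty intersections of band $j$ with the components of $\{T\ge jw\}$, over all $j\ge0$. An edge within a band stays within a cell, and all other edges join consecutive bands. A cell in band $j+1$ is adjacent to at most one cell in band $j$. The quotient graph is therefore a tree.

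Let $x,y$ share a cell in band $j$, and put $i=\lceil\log_2n\rceil$. If $j>i$, then $x^{j-i}$ and $y^{j-i}$ have a common child by (12). Hence $\operatorname{hop}(x,y)\le10w(i+1)$ by (11). If $j\le i$, then $\operatorname{hop}(x,y)\le T(x)+T(y)\le2w(i+1)$. Thus $\Delta=O(L^2\ln^2n)$. □

### 5.2 A Tree Yields Smooth Options

We make certain routes slightly cheaper, so that trajectories merge within about $\Delta\ln n$ steps. We then apply the framework of Section 3 with a window of that size.

*Proof of Theorem 4.* Write $d(x)=d(x,g)$. Let $C_0$ be a sufficiently large absolute constant. Until the final choice of $\ell$, constants hidden in $O(\cdot)$ do not depend on $C_0$. Put

$$\zeta=\frac{\alpha}{C_0c},\qquad k=\frac{c^2\ln(en)}{\zeta^2}.$$

Choose $\ell=Nk$, with $N$ an integer, so that with $\Lambda=\ln(en\ell)$,

$$\zeta\ell\ge c^2\Delta\ln(en),\qquad \zeta\ell\ge C_0c^2k^2\Lambda . \tag{13}$$

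*Step 1: Layers.* For $j\ge1$, let $U_j=\{x:d(x)>jk-c\}$. A *node* of level $j$ is a connected component $v$ of $U_j$. Its *floor* and *layer* are

$$Z_v=\{x\in v:d(x)\le jk\},\qquad B_v=v\setminus U_{j+1}.$$

For $j\ge2$, its *parent* is the node of level $j-1$ that contains it. Let $\sigma_j$ be the first time at which $d(s_t)\le jk$. One step changes $d$ by at most $c$, so a trajectory started in $v$ stays in $v$ until $\sigma_j$ and is then in $Z_v$.

Each floor has hop-diameter at most $5c\Delta$. To see this, let $x,y\in Z_v$ and take a partition attaining $\Delta$. Let $X$ be the median, in the quotient tree, of the cells containing $x$, $y$, and $g$. Every path between two of these states meets $X$.

Since $x$ and $y$ are connected in $U_j$, we have $d>jk-c-c\Delta$ throughout $X$. The fastest policy from $x$ to $g$ must pass through $X$, so

$$jk\ge d(x)\ge\operatorname{hop}(x,X)+jk-c-c\Delta .$$

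The same holds for $y$. Hence $\operatorname{hop}(x,y)\le2(c+c\Delta)+\Delta\le5c\Delta$.

*Step 2: Gates.* Let $x$ lie in the floor of a node of level $j+1\ge2$. We claim that some $x^+$ in the floor of its parent satisfies

$$d(x,x^+)\le(1+4\zeta)k. \tag{14}$$

Run the fastest policy to $g$ until $\sigma=\sigma_j$. Then $\mathbb E\sigma\le k+c$. For fixed $y$, the increments of $-d(s_t,y)$ lie in $[-c,c]$ and have conditional mean at most 1. With $\eta=\zeta/c^2$, Hoeffding's lemma shows that

$$\exp\big(\eta\,[\,d(x,y)-d(s_t,y)-(1+\zeta)t\,]\big)$$

is a supermartingale. Stop it at $\sigma$, restrict to the event $s_\sigma=y$, and sum over $y$. Jensen's inequality gives

$$\mathbb E\,d(x,s_\sigma)\le(1+\zeta)(k+c)+\frac{\ln n}\eta\le(1+4\zeta)k,$$

which proves the claim.

The nodes form a forest with at most $n$ leaves. At each nonleaf, designate as *heavy* a child with the most descendant leaves. A chain of ancestors then has at most $\log_2n$ nonheavy links. Assign *gates* $y_v\in Z_v$, starting from the leaves. A leaf receives any state of its floor. A node $v$ with heavy child $v'$ receives $y_v=(y_{v'})^+$.

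Call a state $x\in B_v$ *cheap* if $d(x,y_v)\le k$. Set $\kappa=1$ at cheap states and $\kappa=1+\alpha/2$ at all other states.

Travel between the gates of a heavy link has expected cost $(1+O(\zeta))k$. Indeed, let the parent $v$ have level $j$, and follow the fastest policy from the child's gate to $y_v$. A state visited before $\sigma_j$ with $d(\cdot,y_v)\le k-c$ lies in $B_v$ and is cheap. The other steps are of two kinds.

- Steps from $\sigma_j$ onward number at most $4\zeta k+c$ in expectation, by (14) and $\mathbb E\sigma_j\ge k-c$.
- For steps with $d(s_t,y_v)>k-c$, apply the Azuma–Hoeffding inequality to the stopped martingale $d(s_t,y_v)+t$. At a time $t\ge10\zeta k$, such a step has probability at most $e^{-t/(8c^2)}$. Their expected number is therefore $O(\zeta k+c^2)$.

Both counts are $O(\zeta k)$, which gives the stated cost. A nonheavy link costs $O(k+c^2\Delta)$, by (14) and Step 1.

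*Step 3: The option.* Take $\pi$ and $W$ from Lemma 2, with this cost, window $\ell$, and $\zeta$ in place of $\alpha$. Then $(1-\zeta)T\le J^*\le(1+\alpha/2)d$, so $T\le(1+\alpha)d$.

By (5) and $W\ge0$, the difference $W(x)-W(y)$ is at most the expected cost of any policy traveling from $x$ to $y$. Along $\pi$, equality in (5) and inequality (4) give, for every stopping time $\sigma\le\tau_g$,

$$\mathbb E_x\sum_{t<\sigma}\kappa\le W(x)-\mathbb E_xW(s_\sigma)+\zeta(\ell+\mathbb E_x\sigma). \tag{15}$$

Let $x$ lie in a node $v$ of level $j$. Any state of $Z_v$ can be reached from $x$ at expected cost at most $2(d(x)-jk+c+5c^2\Delta)$. Thus (15) gives $\mathbb E_x\sigma_j=O(d(x)-jk+\ell)$.

Let $M$ be the largest value of $\|q_u-q_{u'}\|_1$ over pairs in a common floor, or 0 if there are no nodes. The strong Markov property gives

$$\|q_x-q_u\|_1\le M+O(d(x)-jk+\ell)\qquad(x\in v,\ u\in Z_v). \tag{16}$$

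*Step 4: Merging.* We show that $M=O(\ell+kL)$. Let $u,u'\in Z_v$, where $v$ has level $j$. If $j\le N$, then $\|q_u-q_{u'}\|_1\le T(u)+T(u')=O(\ell)$.

Suppose $j>N$. Let $v_i$ be the ancestor of $v$ at level $i$, and let $\sigma=\sigma_{j-N}$. By following the gates, one can travel from $u$ to any state of $Z_{v_{j-N}}$ at expected cost

$$N(1+O(\zeta))k+O\big((k+c^2\Delta)\ln n\big)=(1+O(\zeta))\ell .$$

By (15), the expected cost of $\pi$ before $\sigma$ is also at most $(1+O(\zeta))\ell$. On the other hand, $\mathbb E_u\sigma\ge\ell-c$. The expected number of noncheap steps is therefore $O(\zeta\ell/\alpha)$, which is at most $\ell/(16c)$ for large $C_0$.

Before $\sigma$, every trajectory spends at least $k/c-2\ge k/(2c)$ steps in each of the $N$ disjoint layers $B_{v_i}$ with $j-N\le i<j$. Let $p_i(u)$ be the probability that it visits no cheap state of $B_{v_i}$ before $\sigma$. Then $\sum_ip_i(u)\le N/8$, and likewise for $u'$. Hence some $i$ satisfies

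$$p_i(u)+p_i(u')\le1/4 .$$

Stop each trajectory at its first cheap state of $B_{v_i}$, or at $\sigma$ if there is none. The expected stopping times are $O(\ell)$. In the first case, the stopping state is within $k$ hops of $y_{v_i}$, so its occupancy is within $kL$ of $q_{y_{v_i}}$. In the second case, its occupancy is within $M+O(\ell)$ of $q_{y_{v_i}}$, by (16). Therefore

$$\|q_u-q_{u'}\|_1\le O(\ell)+2kL+M/4 .$$

Maximizing over $u,u'$ gives $M=O(\ell+kL)$.

It follows that all states $x,u$ satisfy

$$\|q_x-q_u\|_1=O\big(\ell+kL+c\operatorname{hop}(x,u)\big). \tag{17}$$

Indeed, put $j=\lfloor(d(x)-c\operatorname{hop}(x,u))/k\rfloor$. If $j\ge1$, both states lie in one node of level $j$, and (16) applies to each. Otherwise $T(x)+T(u)=O(k+c\operatorname{hop}(x,u))$.

*Step 5: Sensitivity.* Let $\psi_x^\circ$ be $\psi_x$ with its goal coordinate set to zero. Comparing coefficients of powers of the transition matrix gives

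$$q_x=(\ell-1)\psi_x^\circ+\sum_u\psi_x(u)\,q_u .$$

Since $\psi_x$ and $\psi_y$ both have mass 1,

$$\|q_x-q_y\|_1\le\sum_u|\psi_x(u)-\psi_y(u)|\,\big(\ell+\|q_u-q_x\|_1\big).$$

Let $x,y$ be adjacent. Under either $\psi_x$ or $\psi_y$, the variable $\operatorname{hop}(x,u)$ has second moment $O(\ell^2)$. Write $|\psi_x-\psi_y|=|z_x-z_y|(z_x+z_y)$, and apply the Cauchy–Schwarz inequality, (17), and (2). This yields

$$L\le O\!\left(c\sqrt{\frac\Lambda{\zeta\ell}}\right)(c\ell+kL).$$

By (13), the coefficient of $L$ on the right is $O(C_0^{-1/2})$, which is at most $1/2$ for large $C_0$. Hence $L=O(c^2\sqrt{\Lambda\ell/\zeta})$.

Finally, (13) can be met with $\ell\le(c/\alpha)^{O(1)}(\Delta\ln n+\ln^3n)$. Since $\Delta\le n$, we then have $\Lambda=O(\ln n+\ln(c/\alpha))$, and the theorem follows. □

## 6 Conclusions and Discussions

The geodesic metric controls the multi-step metric for every reward, provided that subgoal options may be slightly slower than optimal. The Lipschitz constant is the square root of the trip length in the worst case. In each reversible environment, its best value is the square root of the tree scale, up to logarithms. Three questions remain.

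*First, Can Smooth Options Be Computed Efficiently?* Lemma 2 is an existence result based on a fixed point. A proposed policy can be checked in polynomial time, but we have no polynomial-time algorithm or learning guarantee for finding one.

*Second, How Much Memory Removes the Square Root?* The lower bounds use stationarity, while routes sampled in advance can be far more stable [11], [12]. We do not know the trade-off for options with a few memory states.

*Third, Which Losses Are Necessary?* We have not determined the exact logarithmic factors. Also, our lower bounds concern the accuracy of the option model. They do not show that the value loss in Corollary 2, which is measured against the SMDP with the same options, is optimal.
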